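\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\nm}{\mathfrak{n}}
\newcommand{\ngr}{\mathfrak{n}_{\mathrm{g}}}
\newcommand{\NN}{\mathfrak{N}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Span}{\mathrm{span}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bv}{\boldsymbol{v}}

\title{Euler's Identity Validates Gradient Normalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kera and Hasegawa showed that a monomial-order-free basis construction algorithm generates the vanishing ideal of a finite set of points, degree by degree, under every valid normalization, and that normalization by the gradient is valid. Their proof compares two runs of the algorithm, imports the correctness theorem of Vanishing Component Analysis, and decomposes polynomials one variable at a time. In this paper, we prove the same statements without these three ingredients. Specifically, we use (i) one short induction on a single run and (ii) one application of Euler's identity. Everything else is elementary linear algebra. We also obtain the consistency of the output under translation and scaling from a single substitution.
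\end{abstract}

\section{Introduction}
Data points can be described by the polynomial equations that they satisfy. For a finite set $X\subset\mathbb{R}^n$, these equations form the vanishing ideal
\begin{align*}
\II(X)=\{g\in\PP_n\mid g(\bx)=0\text{ for all }\bx\in X\},
\end{align*}
where $\PP_n=\mathbb{R}[x_1,\ldots,x_n]$. Algorithms that compute exact or approximate generators of this ideal have been developed in computer algebra~\citep{moller,heldt} and in machine learning~\citep{livni}. The Simple Basis Construction (SBC) algorithm~\citep{kh19} needs no monomial order and normalizes its output by a seminorm of the user's choice. \citet{kh20} proposed to use the size of the gradient at the data points, which can be computed in polynomial time.

A polynomial of seminorm zero cannot be normalized, so SBC discards it. The main theorem of \citet{kh20} states that, in the exact setting, the output is nevertheless a complete basis in every degree. This holds for every \emph{valid} normalization (their Theorem~1), and the gradient normalization is valid (their Theorem~2). The existing proof has three layers.

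\medskip
\noindent\textbf{An imported theorem}---The correctness of SBC without normalization is taken from the analysis of Vanishing Component Analysis (VCA) by \citet{livni}.

\noindent\textbf{A comparison of two runs}---A further induction matches the pre-candidates, candidates, and outputs of the normalized run with those of the unnormalized run.

\noindent\textbf{A decomposition by variables}---A polynomial is reduced by its partial derivatives, one variable after another. Two more lemmas then treat vanishing and nonvanishing polynomials separately.
\medskip

In this paper, we replace these layers by a direct argument. Our contributions are as follows.
\begin{itemize}
\item We isolate a condition on the discarded polynomials: they must lie in a space determined by $X$ and the degree alone. Under this condition, one induction on the normalized run proves the theorem from scratch.
\item We verify the condition for the gradient by a one-line identity, which involves no induction and no reference to the algorithm.
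\item We give a short proof of the accompanying result on translation and scaling (their Proposition~1).
\end{itemize}

\section{Related Work}
\citet[Theorem~5.2]{livni} proved the degree-wise guarantee for VCA. \citet{kh19} carried it over to normalizations that vanish only at the zero polynomial, and \citet{kh20} to valid normalizations. The closest work to ours is the latter paper together with its extended version~\citep{kh21}. The extended version quotes the guarantee as its Theorem~2.13 and retains the decomposition by variables and the two lemmas (its Lemmas~4.1--4.3). To our knowledge, no shorter proof has appeared. The later studies of \citet{kera22} and \citet{kk25} concern a different seminorm and border bases.

Two ideas in our proof are borrowed. Reaching degree $t$ through products of a linear factor and a factor of degree $t-1$ is the principle of VCA and is due to \citet{livni}. Applying Euler's identity to a polynomial whose partial derivatives lie in an ideal is classical. It settles the homogeneous case of a conjecture of \citet{em}; see \citet[Fact~1.2]{hh}. Our contribution is to show that an inhomogeneous form of this identity and a direct induction on the normalized run suffice for the whole theorem.

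\section{Preliminaries}
Throughout, $X\subset\mathbb{R}^n$ is finite and nonempty. We mostly follow the notation of \citet{kh20}.

\subsection{Polynomials and their evaluation vectors}
For a polynomial $h$, the vector $h(X)\in\mathbb{R}^{|X|}$ lists the values of $h$ on $X$. For a finite list $H$ of polynomials, $H(X)$ is the matrix with columns $h(X)$, $h\in H$. We write $H\bv$ for the linear combination of $H$ with coefficient vector $\bv$, and extend this to matrices column by column. The linear span of $H$ is $\Span(H)$, and the ideal that it generates is $\langle H\rangle$. We put
\begin{align*}
\PP^t=\{h\in\PP_n\mid \deg(h)\le t\},\qquad \II^t=\II(X)\cap\PP^t .
\end{align*}

\subsection{Simple Basis Construction Algorithm}
SBC takes $X$, a tolerance $\epsilon\ge0$, and a linear mapping $\nm$ from $\PP_n$ to a real inner product space. It starts from $F_0=\{m\}$, where $m$ is a nonzero constant, and $G_0=\emptyset$. With $F^t=F_0\cup\cdots\cup F_t$ and $G^t=G_0\cup\cdots\cup G_t$, iteration $t\ge1$ is as follows.

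\paragraph{Step 1: Form the candidates}
Let $C_1^{\pre}=\{x_1,\ldots,x_n\}$ and $C_t^{\pre}=\{pq\mid p\in F_1,\ q\in F_{t-1}\}$ for $t\ge2$. With $\dagger$ denoting the pseudo-inverse, set
\begin{align*}
C_t=C_t^{\pre}-F^{t-1}F^{t-1}(X)^{\dagger}C_t^{\pre}(X).
\end{align*}
This makes the columns of $C_t(X)$ orthogonal to those of $F^{t-1}(X)$.

\paragraph{Step 2: Diagonalize}
Let $\NN(C_t)$ be the Gram matrix of the vectors $\nm(c)$, $c\in C_t$, and let $r$ be its rank. Choose $V=(\bv_1\ \cdots\ \bv_r)$ and $\Lambda=\mathrm{diag}(\lambda_1,\ldots,\lambda_r)$ such that\footnote{This spells out the convention of \citet{kh19,kh20} that the eigenvectors are orthonormal with respect to $\NN(C_t)$ and that those of seminorm zero are not returned. A solution exists because two positive semidefinite forms are diagonal in a common basis: apply the spectral theorem on a complement of the kernel of their sum, using the sum as the inner product. Our results hold for every choice of solution.}
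\begin{align}\label{eq:gep}
C_t(X)^{\top}C_t(X)V=\NN(C_t)V\Lambda,\qquad V^{\top}\NN(C_t)V=I_r .
\end{align}

\paragraph{Step 3: Sort by the tolerance}
Set $G_t=\{C_t\bv_i\mid\sqrt{\lambda_i}\le\epsilon\}$ and $F_t=\{C_t\bv_i\mid\sqrt{\lambda_i}>\epsilon\}$. If $F_t=\emptyset$, stop and return $G=G^t$ and $F=F^t$.

\medskip
All polynomials of iteration $t$ lie in $\PP^t$. Continuing after termination would produce only empty lists, so we regard the lists as defined for all $t$. We denote the space of discarded polynomials by
\begin{align*}
K_t=\{h\in\Span(C_t)\mid\nm(h)=\boldsymbol{0}\}.
\end{align*}

\begin{rem}\label{rem:orth}
Eq.~\eqref{eq:gep} gives $(C_t(X)V)^{\top}(C_t(X)V)=\Lambda$. Together with \texttt{Step 1}, this shows that the evaluation vectors of $F^t$ are nonzero and mutually orthogonal. In particular, $|F^t|\le|X|$ and SBC terminates. It also shows that $G^t\subset\II^t$ when $\epsilon=0$.
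\end{rem}

\begin{rem}\label{rem:span}
The $r$ vectors $\nm(C_t\bv_i)$ are orthonormal, so they span the $r$-dimensional space $\nm(\Span(C_t))$. Hence $C_t\subset\Span(F_t\cup G_t)+K_t$, and \texttt{Step 1} gives
\begin{align}\label{eq:pre}
C_t^{\pre}\subset\Span(F^t\cup G_t)+K_t .
\end{align}
\end{rem}

A normalization is valid if it discards only polynomials that the basis polynomials of lower degrees already generate \citep[Definition~4]{kh20}. In symbols, this reads as follows.

\begin{defn}[Valid normalization mapping]\label{def:valid}
A linear mapping $\nm$ is valid for SBC if, when $\epsilon=0$, we have $K_t\subset\Span(F^{t-1})+\langle G^{t-1}\rangle$ for all $t\ge1$.\footnote{For nonvanishing $h\in K_t$, one might ask only that $h(X)$ lie in the column space of $F^{t-1}(X)$. This is no more general, since \texttt{Step 1} then forces $h(X)=\boldsymbol{0}$.}
\end{defn}

\section{Proposed Proof}
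Definition~\ref{def:valid} refers to the output of the algorithm, so checking it requires knowing that the output is complete in lower degrees. We remove this dependence by using the space
\begin{align*}
\LL^t=\PP^t+\langle\II^t\rangle,
\end{align*}
which is determined by $X$ and $t$, and the condition
\begin{align}\label{eq:cond}
K_t\subset\LL^{t-1}\quad\text{for all }t\ge1 .
\end{align}
Every valid mapping satisfies Eq.~\eqref{eq:cond}, because $F^{t-1}\subset\PP^{t-1}$ and $G^{t-1}\subset\II^{t-1}$. The two theorems and the proposition below are numbered as in \citet{kh20}. Their complete proofs follow the conclusion.

\subsection{Completeness of the basis sets from a single run}

\begin{thm}\label{thm:basis}
Run SBC on $X$ with $\epsilon=0$ and a valid normalization mapping, or more generally any linear mapping for which Eq.~\eqref{eq:cond} holds. Then the output has the following properties.
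\begin{itemize}
\item $\II(X)=\langle G\rangle$.
\item $\PP_n=\Span(F)+\langle G\rangle$.
\item $\II^t\subset\langle G^t\rangle$ for every $t\ge0$.
\item $\PP^t\subset\Span(F^t)+\langle G^t\rangle$ for every $t\ge0$.
\end{itemize}
\end{thm}

Only the last claim needs an induction, as the other three follow from it. The claim for degree $t-1$ accounts for everything discarded at iteration $t$. By Eq.~\eqref{eq:pre}, no pre-candidate is then lost, and the pre-candidates supply all that is new in degree $t$.

\subsection{Euler's identity for the gradient normalization}
The gradient normalization is the linear mapping $\ngr$ that sends $h$ to the vector in $\mathbb{R}^{n|X|}$ with entries $(\partial h/\partial x_k)(\bx)$, where $1\le k\le n$ and $\bx\in X$.

\begin{thm}\label{thm:grad}
The mapping $\ngr$ is valid for SBC. More precisely, when SBC runs with $\ngr$ and $\epsilon=0$, every $h\in\PP^t$ with $t\ge1$ and $\ngr(h)=\boldsymbol{0}$ lies in $\Span(F^{t-1})+\langle G^{t-1}\rangle$.
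\end{thm}

The reason is that Euler's identity recovers the top-degree part of $h$ from its partial derivatives, and these are vanishing polynomials of lower degree. It does not matter whether $h$ itself vanishes on $X$.

\subsection{Translation and scaling by one substitution}
The next statement is independent of the two theorems and holds for every tolerance.

\begin{prop}\label{prop:inv}
Let $\epsilon\ge0$, $\alpha\ne0$, and $\boldsymbol{\beta}\in\mathbb{R}^n$, and define $(Th)(\bx)=\alpha\,h((\bx-\boldsymbol{\beta})/\alpha)$. Then $(G_t,F_t)_{t\ge1}$ is a run of SBC with $\ngr$ on $(X,\epsilon)$ if and only if $(TG_t,TF_t)_{t\ge1}$ is such a run on $(\alpha X+\boldsymbol{\beta},|\alpha|\epsilon)$. The initial constants of the two runs are arbitrary.
\end{prop}

We speak of corresponding runs because eigenvectors are not unique. Since $T$ preserves degrees, the two outputs have equally many polynomials of each kind in each degree. For the input $\alpha X$, the mapping $T$ multiplies the terms of degree $\tau$ by $\alpha^{1-\tau}$, which is the $(1,\alpha)$-degree-wise identicality of \citet{kh20}. For the input $X-\boldsymbol{b}$, it gives $(Th)(\bx)=h(\bx+\boldsymbol{b})$, which is their translation formula with the sign corrected.

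\section{Comparison of Proofs}
Table~\ref{table:compare} lists what each proof uses. Our argument also proves the theorem that was previously imported. Indeed, SBC without normalization, which is VCA up to rescaling, puts the identity matrix in place of $\NN(C_t)$. Then $V$ is invertible, Eq.~\eqref{eq:pre} holds with $\{0\}$ in place of $K_t$, and the proof of Theorem~\ref{thm:basis} applies unchanged.

\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs.}\label{table:compare}
\begin{tabular}{|l|p{7cm}|l|}
\hline
 & \citet{kh20} & This paper\\
\hline\hline
Theorem 1 & Correctness theorem of VCA, then an induction comparing two runs & One induction on one run\\
\hline
Theorem 2 & Decomposition by variables, then two lemmas & Euler's identity\\
\hline
Proposition 1 & Four lemmas on degree-wise identicality & One substitution\\
\hline
\end{tabular}
\end{table}

The direct argument also avoids two steps of the supplementary material of \citet{kh20} that would need additional work. First, the comparison there asserts that $\Span(F_t)$ is the same in both runs. For $X=\{(\pm1,0),(0,\pm2)\}$, however, $F_2$ consists of a multiple of $x_1^2-4x_2^2+15/2$ without normalization, and of a multiple of $x_1^2-x_2^2+3/2$ with $\ngr$. The two spans agree only modulo $\II(X)$. Second, the decomposition there controls the degree in each variable, whereas the total degree is what must drop. For example, it leaves $x_1x_2$ unchanged. Neither point affects the truth of the theorems.

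\section{Conclusion}
We gave a self-contained proof that SBC with any valid normalization, and in particular with the gradient normalization, returns complete basis sets in every degree. As in the original work, this guarantee concerns $\epsilon=0$. To extend it to another normalization, it suffices to show that the polynomials in $\PP^t$ of seminorm zero lie in $\LL^{t-1}$ for every $t\ge1$. This can be checked without analyzing the algorithm.

\appendix

\section{Proof of Theorem~\ref{thm:basis}}
\begin{proof}
Put $W^t=\Span(F^t)+\langle G^t\rangle$. Suppose that $f+g$ vanishes on $X$, where $f\in\Span(F^t)$ and $g\in\langle G^t\rangle$. By Remark~\ref{rem:orth}, $g$ vanishes on $X$ and the columns of $F^t(X)$ are independent, so $f=0$. Thus,
\begin{align}\label{eq:cap}
W^t\cap\II(X)=\langle G^t\rangle .
\end{align}
It therefore suffices to prove the fourth claim, $\PP^t\subset W^t$. The third claim then follows from Eq.~\eqref{eq:cap}, and the first two follow by taking the union over $t$.

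The case $t=0$ holds because $m\ne0$. Let $t\ge1$ and assume the claim in all smaller degrees. Then $\PP^{t-1}\subset W^{t-1}$, and Eq.~\eqref{eq:cap} gives $\II^{t-1}\subset\langle G^{t-1}\rangle$. Hence, by Eq.~\eqref{eq:cond}, $K_t\subset\LL^{t-1}\subset W^{t-1}$. Eq.~\eqref{eq:pre} now yields
\begin{align*}
C_t^{\pre}\subset W^t .
\end{align*}
This settles $t=1$, because $C_1^{\pre}=\{x_1,\ldots,x_n\}$.

For $t\ge2$, a monomial of degree $t$ is the product of an element of $\PP^1\subset W^1$ and an element of $\PP^{t-1}\subset W^{t-1}$. Modulo the ideal $\langle G^{t-1}\rangle$, it is therefore a linear combination of products $pq$ with $p\in F^1$ and $q\in F^{t-1}$. If $p\in F_1$ and $q\in F_{t-1}$, then $pq\in C_t^{\pre}$. Otherwise, $pq\in\PP^{t-1}$. In both cases $pq\in W^t$, and so $\PP^t\subset W^t$.
\end{proof}

\section{Proof of Theorem~\ref{thm:grad}}
\begin{proof}
Let $h\in\PP^t$ with $t\ge1$ and $\ngr(h)=\boldsymbol{0}$, so that each $\partial h/\partial x_k$ lies in $\II^{t-1}$. The operator $\sum_k x_k\,\partial/\partial x_k$ multiplies each monomial by its degree (Euler's identity). Therefore,
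\begin{align*}
h=\underbrace{h-\frac1t\sum_{k=1}^n x_k\frac{\partial h}{\partial x_k}}_{\in\,\PP^{t-1}}
\;+\;\underbrace{\frac1t\sum_{k=1}^n x_k\frac{\partial h}{\partial x_k}}_{\in\,\langle\II^{t-1}\rangle}
\;\in\;\LL^{t-1}.
\end{align*}
In particular, $\ngr$ satisfies Eq.~\eqref{eq:cond}, so Theorem~\ref{thm:basis} applies. Its last two claims give $\LL^{t-1}\subset\Span(F^{t-1})+\langle G^{t-1}\rangle$.
\end{proof}

\section{Proof of Proposition~\ref{prop:inv}}
\begin{proof}
We mark the objects for $\widehat{X}=\alpha X+\boldsymbol{\beta}$ with hats. The mapping $T$ is linear and invertible, and
\begin{align}\label{eq:T}
(Th)(\widehat{X})=\alpha h(X),\qquad
\widehat{\nm}_{\mathrm{g}}(Th)=\ngr(h),\qquad
(Tp)(Tq)=\alpha T(pq).
\end{align}
Suppose that the runs correspond before iteration $t$. \texttt{Step 1} applies the linear mapping $\pi$ that subtracts from $h$ the unique $f\in\Span(F^{t-1})$ for which $(h-f)(X)$ is orthogonal to the columns of $F^{t-1}(X)$. This mapping annihilates constants and does not depend on $m$. The first identity of Eq.~\eqref{eq:T} gives $\widehat{\pi}T=T\pi$. It follows that $\widehat{C}_t=s\,TC_t$. Here $s=1$ for $t=1$, because $x_k-Tx_k$ is constant, and $s=\alpha$ for $t\ge2$, by the third identity.

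The first two identities now give $\widehat{C}_t(\widehat{X})=s\alpha\,C_t(X)$ and $\widehat{\NN}(\widehat{C}_t)=s^2\NN(C_t)$. Thus, $(V,\Lambda)$ solves Eq.~\eqref{eq:gep} for $X$ if and only if $(V/s,\alpha^2\Lambda)$ solves it for $\widehat{X}$. The resulting polynomials are $\widehat{C}_t\bv_i/s=T(C_t\bv_i)$. \texttt{Step 3} sorts them in the same way in both runs, since $\sqrt{\alpha^2\lambda_i}\le|\alpha|\epsilon$ exactly when $\sqrt{\lambda_i}\le\epsilon$. The claim follows by induction on $t$.
\end{proof}

\end{document}
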